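\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\dt}{\mathtt{DT}}
\newcommand{\E}{\mathbb{E}}

\title{On the Number of Sufficient Reasons for Decision Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Audemard et al.\ showed that an instance can have exponentially many sufficient reasons given a Boolean decision tree, even if only those of minimal size are counted. We determine how far this phenomenon goes. Our main result is a tree over $n$ features, of depth $\log_2 n+(2+o(1))\log_2\log_2 n$, for which \emph{every} instance has $2^{n-o(n)}$ sufficient reasons. The base $2$ is optimal. So is the depth, up to the coefficient of its second term: depth $\log_2 n+\log_2\log_2 n-O(1)$ is necessary as soon as a constant fraction of the instances have exponentially many sufficient reasons. In particular, the bound of about $1.22^n$ stated by Audemard et al.\ for all instances at depth $\log_2(n+1)$ can hold only for a vanishing fraction of them. We also build trees of size $O(n)$ for which every instance has $(2-\varepsilon)^n$ sufficient reasons. Finally, we find the exact maximum number of sufficient reasons of minimal size. It is $d!$ for trees of depth $d$, and $3^{m/3}$ for trees with $m$ decision nodes when $3$ divides $m$.
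\end{abstract}

\section{Introduction}

A natural way to justify the decision made by a classifier on an instance is to exhibit features of the instance whose values force this decision. An irredundant set of such features is a \emph{sufficient reason} \cite{DH20}, also called a prime implicant explanation \cite{SCD18}. A sufficient reason with the fewest features is said to be \emph{minimal}. When the classifier is a decision tree, one sufficient reason is easy to compute \cite{IIM22}. However, it may be only one among many, and their number determines whether a user can hope to see them all.

Audemard, Bellart, Bounia, Koriche, Lagniez and Marquis \cite{ABBKLM21} gave two lower bounds on this number. Their Proposition~1 states that, for some tree of depth $\log_2(n+1)$ over $n$ features, every instance has at least $\lfloor(3/2)^{(n+1)/2}\rfloor$ sufficient reasons. Their Proposition~2 provides a tree with $n$ decision nodes and one instance with $2^{\sqrt{n-1}}$ minimal sufficient reasons (the construction in fact yields $2^{(n-1)/2}$). The first statement needs a correction. Its proof is valid for suitably chosen instances, but the same tree has instances with a single sufficient reason (Example~\ref{ex}). This leaves open whether a small tree can have exponentially many sufficient reasons for \emph{every} instance.

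Since then, de Colnet and Marquis \cite{CM22} have shown that enumerating the sufficient reasons given a tree is at least as hard as enumerating the minimal transversals of a hypergraph. Darwiche and Ji \cite{DJ22} have designed an algorithm for listing the minimal ones. Marques-Silva and Ignatiev \cite{MI25} have given further trees in which a designated instance has exponentially many sufficient reasons. An older line of work bounds the total number of prime implicants of a Boolean function \cite{DF59,CM78,SST08}. To our knowledge, none of these works gives a lower bound that holds for all instances simultaneously.

In this paper, we construct a tree of depth $\log_2 n+(2+o(1))\log_2\log_2 n$ for which every instance, positive or negative, has $2^{n-o(n)}$ sufficient reasons. This establishes the phenomenon announced in \cite{ABBKLM21}, with the optimal base $2$ in place of $\sqrt{3/2}$. A variant of the construction has linear size. We then prove that an additional depth of $\log_2\log_2 n-O(1)$ is unavoidable, so that no other tree can rescue the original statement. When a small fraction of the instances may be excepted, this lower bound is tight up to an additive constant. Lastly, we replace the bound of \cite{ABBKLM21} on minimal sufficient reasons by the exact maximum, both for a given size and for a given depth.

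Section~\ref{sec:prelim} fixes the notation. The constructions are presented in Section~\ref{sec:every}, and the lower bound on the depth in Section~\ref{sec:depth}. Section~\ref{sec:min} deals with minimal sufficient reasons, and Section~\ref{sec:concl} concludes. All proofs are gathered after the references.

\section{Decision Trees, Sufficient Reasons and Contrastive Explanations}\label{sec:prelim}

Logarithms are in base $2$. Let $X_n=\{x_1,\dots,x_n\}$ be a set of Boolean variables. An \emph{instance} is a vector $\vec x\in\{0,1\}^n$. For $B\subseteq X_n$, the instance $\vec x^B$ is obtained from $\vec x$ by flipping the variables of $B$. The symbol $\E_{\vec x}$ denotes the expectation over a uniformly random instance.

\begin{definition}[Decision Tree]
A \emph{decision tree} is a binary tree whose internal nodes, or \emph{decision nodes}, test variables, and whose leaves carry $0$ or $1$. No variable is tested twice on a path. The value $T(\vec x)$ is the label of the leaf reached by answering the tests according to $\vec x$. The \emph{size} of $T$ is its number of nodes, and its \emph{depth} is the largest number of tests on a path. The class of trees over $X_n$ is $\dt_n$.
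\end{definition}

A term satisfied by $\vec x$ is determined by its variables, so we describe explanations as sets of variables.

\begin{definition}[Sufficient Reason]
A set $S\subseteq X_n$ is \emph{sufficient} for $\vec x$ given a Boolean function $f$ if $f(\vec x')=f(\vec x)$ whenever $\vec x'$ agrees with $\vec x$ on $S$. A \emph{sufficient reason} is a sufficient set with no sufficient proper subset. A \emph{minimal sufficient reason} is a sufficient set of least cardinality. The number of sufficient reasons is denoted by $s(\vec x,f)$.
\end{definition}

\begin{definition}[Contrastive Explanation]
A \emph{contrastive explanation} for $\vec x$ given $f$ is an inclusion-minimal set $B$ such that $f(\vec x^B)\neq f(\vec x)$. Their number is denoted by $c(\vec x,f)$, and the number of those of size $b$ by $c_b(\vec x,f)$.
\end{definition}

A set is sufficient exactly when it meets every contrastive explanation \cite{INAM20}. Hence a sufficient reason has at most $c(\vec x,f)$ elements, each of which belongs to some contrastive explanation.

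\begin{example}\label{ex}
Let $T$ return $x_2$ if $x_1=0$, and $x_3$ otherwise. The instance $(1,1,1)$ has the contrastive explanations $\{x_3\}$ and $\{x_1,x_2\}$, and the sufficient reasons $\{x_1,x_3\}$ and $\{x_2,x_3\}$. The instance $(1,0,1)$ has only the sufficient reason $\{x_1,x_3\}$.

This is the case $n=3$ of the tree used in \cite[Proposition~1]{ABBKLM21}: a complete tree with distinct variables, in which each lowest decision node has a $0$-leaf and a $1$-leaf. At any depth, take an instance for which the lowest decision node on its path returns $1$ and all the other lowest decision nodes return $0$. Flipping any variable of the path changes the decision, so this instance has one sufficient reason. The recurrence of \cite{ABBKLM21} does not apply here, because it assumes that the two subtrees of each higher node classify the instance alike.
\end{example}

\section{Many Sufficient Reasons for Every Instance}\label{sec:every}

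\paragraph{Trees of nearly optimal depth.}
No instance has more than $2^n$ sufficient reasons, whatever the classifier. Our main result says that a very shallow tree can approach this bound on all instances at once.

\begin{proposition}\label{prop:main}
For every large enough $n$, there is a tree $T\in\dt_n$ of depth at most
\[\log n+2\log\log n+O(\log\log\log n)\]
and of size at most $n\log n\,(\log\log n)^{O(1)}$ such that
\[\min_{\vec x\in\{0,1\}^n}s(\vec x,T)\ \ge\ 2^{n-o(n)}.\]
\end{proposition}

The difficulty is visible in Example~\ref{ex}. By steering a few paths towards leaves of the wrong label, an instance can make almost all of the tree irrelevant. We overcome it in three steps. First, we build about $\log n$ trees that differ only in the polarities of their lowest tests, in such a way that no instance can steer paths in all of them. Every instance then has many sufficient reasons given \emph{some} member of the family. Second, we turn any such family into one with logarithmically many members, and we do so twice. Third, we merge the few remaining trees and their negations into a single tree, in which one flip of a variable gives access to any of them.

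\paragraph{Trees of linear size.}
The tree of Proposition~\ref{prop:main} is slightly superlinear. If more depth is allowed, the number of sufficient reasons can be made exponential in the size of the tree, still for every instance.

\begin{proposition}\label{prop:linear}
For every $\varepsilon\in(0,1)$ and every large enough $n$, there is a tree $T\in\dt_n$ of size $O_\varepsilon(n)$ and depth $O_\varepsilon(\log^3 n)$ such that $s(\vec x,T)\ge(2-\varepsilon)^n$ for every $\vec x\in\{0,1\}^n$.
\end{proposition}

\paragraph{Allowing a few exceptions.}
If it is enough to handle most instances, a single member of the initial family does the job, and one term $\log\log n$ is saved.

\begin{proposition}\label{prop:most}
For every $\varepsilon\in(0,1)$ and every large enough $n$, there is a tree $T\in\dt_n$ of size $O_\varepsilon(n)$ and depth at most $\log n+\log\log n+O_\varepsilon(1)$ such that $s(\vec x,T)\ge(2-\varepsilon)^n$ for at least a fraction $1-\varepsilon$ of the instances.
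\end{proposition}

\section{Bounding the Depth from Below}\label{sec:depth}

\paragraph{Contrastive explanations are few on average.}
In the tree of Example~\ref{ex} with depth $d$, an instance on which all the lowest decision nodes agree has $2^{d-1}$ contrastive explanations. In every tree of depth $d$, the average is smaller than this by a factor $\Omega(d)$.

\begin{proposition}\label{prop:contrastive}
If $T$ has depth at most $d$, then $\E_{\vec x}\,c_b(\vec x,T)\le\frac1b\binom db$ for every $b\ge1$. Consequently, $\E_{\vec x}\,c(\vec x,T)\le 2^{d+2}/(d+1)$.
\end{proposition}

\paragraph{Consequences for sufficient reasons.}
An instance with few contrastive explanations has only short sufficient reasons, and hence few of them. It follows that the depth in Proposition~\ref{prop:most} is optimal up to an additive constant, and that the depth in Proposition~\ref{prop:main} is optimal up to the coefficient of $\log\log n$.

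\begin{proposition}\label{prop:depth}
Let $\varepsilon\in(0,1)$ and $T\in\dt_n$. If $s(\vec x,T)\ge(1+\varepsilon)^n$ for at least a fraction $\varepsilon$ of the instances, then the depth of $T$ is at least $\log n+\log\log n-O_\varepsilon(1)$.
\end{proposition}

When the number of features is not restricted, we obtain the exact order of growth of the average exponent.

\begin{proposition}\label{prop:average}
The maximum of $\E_{\vec x}\log s(\vec x,T)$ over all trees $T$ of depth at most $d$ is $\Theta\big(2^d\log\log d\,/\,d\big)$ as $d\to\infty$.
\end{proposition}

In particular, every tree of depth $\log(n+1)$ has an instance with only $2^{O(n\log\log\log n/\log n)}$ sufficient reasons. Thus Proposition~1 of \cite{ABBKLM21} fails for large $n$ as stated, and some extra depth is needed to repair it.

\section{Counting Minimal Sufficient Reasons}\label{sec:min}

\paragraph{Trees of given size.}
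We now turn to a single, worst-case instance. Let $M(m)$ be the largest product of positive integers with sum $m$, with $M(0)=1$. These numbers are familiar from the theorem of Moon and Moser on maximal cliques \cite{MM65}. For $m\ge2$, $M(m)$ equals $3^{m/3}$, $4\cdot3^{(m-4)/3}$ or $2\cdot3^{(m-2)/3}$ according as $m$ is $0$, $1$ or $2$ modulo $3$. An elementary argument raises the count $2^{(m-1)/2}$ reached in \cite[Proposition~2]{ABBKLM21} to its optimal value.

\begin{proposition}\label{prop:size}
Given a tree with $m$ decision nodes, every instance has at most $M(m)$ sufficient reasons. For every $m$, some tree with $m$ decision nodes has an instance with exactly $M(m)$ sufficient reasons, all of them minimal.
\end{proposition}

Here the restriction to some instances is essential. A tree with $m\ge1$ decision nodes has a leaf at depth at most $\log(m+1)$, and an instance reaching this leaf has at most $m^{\log(m+1)}$ minimal sufficient reasons.

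\paragraph{Trees of given depth.}
For a given size, the two kinds of reasons thus have the same worst case. For a given depth they are far apart: the number of sufficient reasons can be doubly exponential, whereas the number of minimal ones is at most factorial.

\begin{proposition}\label{prop:factorial}
Let $T$ have depth at most $d$, and let $\tau$ be the size of the minimal sufficient reasons for $\vec x$ given $T$. Their number is at most $d!/(d-\tau)!$. This bound is attained for all $0\le\tau\le d$. In particular, the maximum number of minimal sufficient reasons at depth $d$ is $d!$.
\end{proposition}

\section{Conclusion}\label{sec:concl}

The abundance of sufficient reasons is not confined to exceptional instances. A tree of nearly linear size can give $2^{n-o(n)}$ sufficient reasons to every instance, and the least depth at which this is possible is $\log n+\Theta(\log\log n)$. Limiting the depth is much more effective for minimal sufficient reasons, since depth $O(\log n)$ leaves at most $n^{O(\log\log n)}$ of them.

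We have not determined the coefficient of $\log\log n$ when all instances must be handled. It lies between $1$ and $2$, and it equals $1$ when a fixed fraction of exceptions is allowed. We also do not know whether linear size and logarithmic depth can be achieved together for all instances.

\section*{Proofs}

\noindent{\bf Proof of Proposition \ref{prop:main}}

\medskip
We begin with a way of transferring sufficient reasons from a simpler function. Partition the variables of $f$ into $K$, $Z$ and $Y$, and let $\vec x$ be an instance. We say that
\[g(\vec y)=\bigwedge_{\vec z\in\{0,1\}^Z}f(\vec x_K,\vec z,\vec y)\]
is obtained from $f$ by \emph{freezing} $K$ and \emph{releasing} $Z$.

\begin{lemma}\label{lem:minor}
If $g(\vec x_Y)=1$, then $f(\vec x)=1$ and $s(\vec x,f)\ge s(\vec x_Y,g)$.
\end{lemma}

\begin{proof}
Taking $\vec z=\vec x_Z$ gives $f(\vec x)=1$. A set $S\subseteq Y$ is sufficient given $g$ if and only if $K\cup S$ is sufficient given $f$. For each sufficient reason $S$ given $g$, choose a sufficient reason $S'\subseteq K\cup S$ given $f$. Then $K\cup(S'\cap Y)$ is sufficient given $f$, so $S'\cap Y$ is sufficient given $g$, and therefore $S'\cap Y=S$. Thus $S\mapsto S'$ is injective.
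\end{proof}

\paragraph{Frames.}
Start from a complete binary tree of height $h$. Its leaves, which have height $0$, are called \emph{slots}. Its internal nodes, called \emph{forks}, test distinct variables. On some of its edges, insert a \emph{guard}: a chain of nodes that test literals one after the other, moving on when the literal is true and ending in a $1$-leaf when it is false. Label each edge of the resulting tree with the literal under which it is taken, and call an edge \emph{live} if it lies on a path from the root to a slot. The result is a \emph{frame} of height $h$ if no variable is tested twice on a path and distinct live edges have distinct labels.

Fix an instance $\vec x$. A node \emph{leads to} a slot $i$ if the walk that starts at this node and follows $\vec x$ ends in $i$. Each slot leads to itself. Given a set $J$ of slots, a slot $i$ is \emph{clear} if no node on the path from the root to $i$, including $i$, leads to a slot of $J$. A guard node that leads to a slot does so through the fork or slot just below its guard. Hence:
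\begin{equation}\label{eq:clear}
\text{if $i$ is not clear, then $i\in J$ or some fork above $i$ leads to a slot of $J$.}
\end{equation}

\begin{lemma}\label{lem:clear}
Let $T$ be obtained from a frame by placing at each slot $i$ a tree $H_i$ that uses no variable of the frame. Suppose that, for $\vec x$ and $J$, the set $I$ of clear slots is nonempty. Then one can freeze some variables of the frame and release the others so as to turn $T$ into $\bigwedge_{i\in I}H_i$.
\end{lemma}

\begin{proof}
Let $D_i$ be the set of variables whose literal on the path to $i$ is falsified by $\vec x$. When $K$ is frozen, slot $i$ is reached for some values of the released variables if and only if $D_i\cap K=\emptyset$. Every walk that misses the slots ends in a $1$-leaf. It is thus enough to find a set $K$ that meets $D_j$ for all $j\notin I$ and misses $D_i$ for all $i\in I$.

Since $I\ne\emptyset$, the root does not lead to $J$. For each $j\notin I$, let $p$ be the first node on the path to $j$ that leads to $J$, and let $e$ be the edge entering $p$. The parent of $p$ does not lead to $J$, so $\vec x$ falsifies the label of $e$. Put its variable, which belongs to $D_j$, into $K$. If this variable belonged to $D_i$ with $i\in I$, the path to $i$ would contain a live edge with the same label as $e$. That path would then contain $e$ itself, and hence $p$, contradicting the fact that $i$ is clear.
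\end{proof}

We use the following frames. For $h\ge1$, let $\rho=\lceil\frac12\log(2h)\rceil\le h$ and $r(h)=2\rho$, so that
\[2h\le 2^{r(h)}<8h.\]
Let $\kappa\in\{0,1\}^{r(h)}$. In the frame $F_h^\kappa$, every edge going down from a fork of height $j\le\rho$ receives a guard on two variables of its own, which requires them to take the values $\kappa_{2j-1}$ and $\kappa_{2j}$. The variables and their positions do not depend on $\kappa$. The frame has fewer than $2^h+\sum_{j\ge1}2\cdot2^{h-j+1}=5\cdot2^h$ decision nodes, and depth $h+r(h)$.

Fix $\vec x$ and a fork $p$ of height $j$. The fork variables alone designate one slot $i(p)$ below $p$. The fork $p$ leads to $i(p)$ if the $\min(j,\rho)$ guards on the way are satisfied, and to no slot otherwise. For a uniformly random $\kappa$, these guards are satisfied with probability $4^{-\min(j,\rho)}$. Moreover,
\begin{equation}\label{eq:sum}
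\sum_{j=1}^h4^{-\min(j,\rho)}\le\frac13+\frac h{4^\rho}\le\frac56 .
\end{equation}

\paragraph{Blocks.}
Let $k\ge64$ be a multiple of $4$. For $\vec u\in\{0,1\}^k$, let $G(\vec u)=1$ if and only if $\vec u$ has at least $k/4$ ones and at least $k/4$ zeros. Symmetric functions of this kind are a classical source of prime implicants \cite{DF59,CM78}, and conjunctions over disjoint blocks are a standard way of multiplying such counts (see, e.g., \cite{MRW05}).

Call $\vec u$ \emph{typical} if its number of ones differs from $k/2$ by at most $k^{2/3}$. By Hoeffding's inequality, the fraction $\beta_k$ of vectors that are not typical is at most $2\exp(-2k^{1/3})$. Since $k^{2/3}\le k/4$, a typical $\vec u$ satisfies $G(\vec u)=1$. Its sufficient reasons consist of $k/4$ of its ones and $k/4$ of its zeros. Hence
\[s(\vec u,G)\ \ge\ \binom{\lceil k/2-k^{2/3}\rceil}{k/4}^2\ =:\ 2^{\lambda_kk},\]
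and Stirling's formula gives $\lambda_k\to1$ as $k\to\infty$.

Take $W\ge2$ disjoint \emph{blocks} $U_1,\dots,U_W$ of $k$ variables each, and let $h=\lceil\log W\rceil$, so that $2^h\le2W$. All other variables are \emph{control variables}. We say that $\vec x$ is \emph{$N$-rich} for a tree $T$ if $T(\vec x)=1$ and, whichever single block is frozen, the resulting function has at least $N$ sufficient reasons for $\vec x$. By Lemma~\ref{lem:minor}, this implies $s(\vec x,T)\ge N$. A family of trees is an \emph{$N$-cover} if:
\begin{itemize}
\item every instance is $N$-rich for at least one member, and
\item every path of every member tests variables from at most one block.
\end{itemize}

Let $F$ be a frame of height $h$ over control variables, and let $\mu\in\{0,1\}^k$. The tree $T(F,\mu)$ is obtained by placing at each slot $i\le W$ a complete tree of depth $k$ computing $G(\vec x_{U_i}\oplus\mu)$, and a $1$-leaf at each remaining slot. For such a tree, clear slots are always defined with respect to
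\[J=\{i\le W:\ \vec x_{U_i}\oplus\mu\text{ is not typical}\}.\]

\begin{lemma}\label{lem:rich}
Let $0\le\gamma<1$. If at most $\gamma W$ slots are not clear, then $\vec x$ is $N_\gamma$-rich for $T(F,\mu)$, where $\log N_\gamma=\lambda_kk\,((1-\gamma)W-1)$.
\end{lemma}

\begin{proof}
Freeze one block. Clear slots are not in $J$, so if the slot of this block is clear, its tree becomes the constant $1$. Lemma~\ref{lem:clear} then turns $T(F,\mu)$ into a conjunction of at least $(1-\gamma)W-1$ functions over disjoint blocks. Each of them is true at $\vec x$ and has at least $2^{\lambda_kk}$ sufficient reasons there. The sufficient reasons given the conjunction are the unions of one sufficient reason per conjunct. Lemma~\ref{lem:minor} concludes.
\end{proof}

\paragraph{Step 1: a first cover.}
Fix $\vec x$, and draw $\kappa\in\{0,1\}^{r(h)}$ and $\mu\in\{0,1\}^k$ uniformly and independently. A given slot belongs to $J$ with probability at most $\beta_k$, and this event depends on $\mu$ only. The slot $i(p)$ depends on neither $\kappa$ nor $\mu$. So a fork of height $j$ of $F_h^\kappa$ leads to $J$ with probability at most $4^{-\min(j,\rho)}\beta_k$. By \eqref{eq:clear} and \eqref{eq:sum}, each slot fails to be clear with probability at most $2\beta_k$.

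Therefore, for some pair $(\kappa,\mu)$, at most $2\beta_k2^h\le4\beta_kW$ slots are not clear. By Lemma~\ref{lem:rich}, the $2^{r(h)+k}$ trees $T(F_h^\kappa,\mu)$ form an $N_{4\beta_k}$-cover. Each has depth at most $h+r(h)+k$ and size $O(2^{h+k})$. Together they use fewer than $10W$ control variables.

\paragraph{Step 2: shrinking a cover.}
The same frames can select a member of a cover.

\begin{lemma}\label{lem:shrink}
Suppose there is an $N$-cover with $2^a$ members, $a\ge1$, each of depth at most $D$ and size at most $L$. Then there is an $N$-cover with $2^{r(a)}$ members, each of depth at most $D+a+r(a)$ and size $O(2^aL)$. It uses fewer than $5\cdot2^a$ additional control variables.
\end{lemma}

\begin{proof}
Build the frames $F_a^\kappa$ over new variables. For each $\kappa\in\{0,1\}^{r(a)}$, let $T^\kappa$ be obtained by placing the $i$th member $H_i$ of the cover at the $i$th slot of $F_a^\kappa$. A path of $T^\kappa$ enters at most one member, so it meets at most one block.

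Given $\vec x$, choose $i$ such that $\vec x$ is $N$-rich for $H_i$, and let $J$ consist of all the other slots. By \eqref{eq:clear} and \eqref{eq:sum}, $i$ fails to be clear for at most a fraction $5/6$ of the vectors $\kappa$. For any other $\kappa$, the set of clear slots is $\{i\}$, and Lemma~\ref{lem:clear} turns $T^\kappa$ into $H_i$. This remains true when a block is frozen in both trees. By Lemma~\ref{lem:minor}, $\vec x$ is $N$-rich for $T^\kappa$.
\end{proof}

\paragraph{Step 3: merging a small cover.}
The addressing scheme below is the syndrome map of the extended Hamming code.

\begin{lemma}\label{lem:merge}
Suppose there is an $N$-cover with $q=2^a$ members, each of depth at most $D$ and size at most $L$, using $v$ control variables in total. Then there is a tree $T$ of depth at most $D+2q$ and size $O(4^qL)$, with $2v+2q$ control variables, such that $s(\vec x,T)\ge N$ for every $\vec x$.
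\end{lemma}

\begin{proof}
List the $q$ members and their $q$ negations as $H_\sigma$, $\sigma\in\{0,1\}^{a+1}$. Take two disjoint copies of the set of control variables. For $\pi\in\{0,1\}$, let $H_\sigma^\pi$ be $H_\sigma$ written over copy $\pi$ and the original blocks. Introduce $2q$ address variables $y_\theta$, $\theta\in\{0,1\}^{a+1}$. The tree $T$ reads all of them and then runs $H_\sigma^\pi$, where
\[\sigma=\bigoplus_{\theta\,:\,y_\theta=1}\theta,\qquad \pi=\bigoplus_\theta y_\theta .\]
For any $\sigma'$, flipping $y_{\sigma\oplus\sigma'}$ changes $(\sigma,\pi)$ into $(\sigma',1-\pi)$.

Let $\vec x$ be an instance, and let $(\sigma,\pi)$ be the pair it selects. Choose a member $H$ of the cover such that $\vec x$ is $N$-rich for its copy $H^{1-\pi}$. If $T(\vec x)=1$, let $f=T$ and let $\sigma'$ be the index of $H$. Otherwise, let $f=\neg T$ and let $\sigma'$ be the index of $\neg H$. Let $U_i$ be a block containing all the block variables on the path of $\vec x$ in $H_\sigma^\pi$.

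Freeze $U_i$, the control variables of copy $\pi$, and all the address variables except $y_{\sigma\oplus\sigma'}$. Release this last variable. When it has its value in $\vec x$, the whole path of $\vec x$ is fixed, so $f$ is the constant $1$. When it has the other value, $f$ is $H^{1-\pi}$ with $U_i$ frozen. By richness and Lemma~\ref{lem:minor}, $s(\vec x,T)=s(\vec x,f)\ge N$.
\end{proof}

\paragraph{Choice of the parameters.}
Let $k=64+4\lceil\log\log\log n\rceil$ and $W=\lfloor n/(k+21)\rfloor$. Start from the cover of Step~1, apply Lemma~\ref{lem:shrink} twice, and then apply Lemma~\ref{lem:merge}. The three successive covers have $2^{a_1}$, $2^{a_2}$ and $q=2^{a_3}$ members, where
\[a_1=r(h)+k=\log\log n+O(k),\qquad a_2=r(a_1)=O(k),\qquad a_3=r(a_2).\]
In particular, $q<8a_2=O(k)$. The final tree has depth at most
\[(h+r(h)+k)+(a_1+a_2)+(a_2+a_3)+2q\ \le\ \log n+2\log\log n+O(k).\]
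Its size is $O(2^{h+k+a_1+a_2}4^q)\le n\log n\cdot2^{O(k)}$. For large $n$, its number of variables is at most
\[kW+2\,(10W+5\cdot2^{a_1}+5\cdot2^{a_2})+2q\ \le\ (k+21)W\ \le\ n.\]
Every instance has at least $N_{4\beta_k}$ sufficient reasons. As $n\to\infty$, we have $\lambda_k\to1$, $\beta_k\to0$ and $kW/n\to1$. Hence $\log N_{4\beta_k}=n-o(n)$. \qed

\bigskip
\noindent{\bf Proof of Proposition \ref{prop:linear}}
\begin{proof}
We keep the notation above. Let $k$ be a large constant multiple of $4$, and let $W=\lfloor n/(k+9)\rfloor$. We build a cover with only $2^k$ members, using the folklore device of making terms pairwise inconsistent with one variable per pair.

For each $\mu\in\{0,1\}^k$ we define a frame $F^\mu$ of height $h$. All these frames have the same fork variables at the same positions. For each $j$ with $2k<j\le h$, consider the $2^{k+h-j+1}$ \emph{positions} $(\mu,e)$, where $e$ is an edge going down from a fork of height $j$. Split them into groups of size
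\[q_j=\min\big(2^{k+h-j+1},\,2^{\lceil2\log j\rceil}\big)\le2j^2 .\]
For any two positions in the same group, create a new variable. Require it to be $1$ in the guard at one position and $0$ in the guard at the other. There are no other guards.

Each literal is required by at most one guard, and each guard variable occurs at a single height, so the $F^\mu$ are frames. Every instance satisfies at most one guard per group. The total number of guard nodes, over all the frames, is at most
\[\sum_{j>2k}2^{k+h-j+1}\cdot2j^2\le2^h.\]
So at most $4W$ control variables are used.

Fix $\vec x$, and draw $\mu$ and a slot $i$ uniformly and independently. Then $i\in J$ with probability at most $\beta_k$. For $j\le2k$, the fork of height $j$ above $i$ leads to a slot that does not depend on $\mu$, and this slot is in $J$ with probability at most $\beta_k$. For $j>2k$, the fork of height $j$ above $i$ leads to a slot only if one of the two guards just below it is satisfied. This has probability at most $2/q_j\le2/j^2+2^{-(k+h-j)}$. By \eqref{eq:clear}, $i$ fails to be clear with probability at most
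\[\delta_k=(2k+1)\beta_k+\frac1k+2^{1-k},\]
which tends to $0$ as $k\to\infty$.

Hence, for some $\mu$, at most $2\delta_kW$ slots are not clear. By Lemma~\ref{lem:rich}, the trees $T(F^\mu,\mu)$ form an $N_{2\delta_k}$-cover. They have size $O_k(n)$ and depth $O_k(\log^3n)$. Lemma~\ref{lem:merge} gives a single tree with the same asymptotic bounds, which uses at most $kW+8W+2^{k+1}\le n$ variables for large $n$. As $n\to\infty$,
\[\frac{\log N_{2\delta_k}}n\ \longrightarrow\ \lambda_k(1-2\delta_k)\frac k{k+9},\]
and this limit exceeds $\log(2-\varepsilon)$ when $k$ is large enough.
\end{proof}

\noindent{\bf Proof of Proposition \ref{prop:most}}
\begin{proof}
Let $k$ be a large constant multiple of $4$, let $W=\lfloor n/(k+10)\rfloor$, and let $T=T(F_h^\kappa,\mu)$ for any fixed $\kappa$ and $\mu$. This tree has at most $n$ variables, size $O_k(n)$, and depth at most $h+r(h)+k\le\log n+\log\log n+O_k(1)$.

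Draw $\vec x$ uniformly and condition on the fork variables. The guard variables and the blocks are independent and uniform, so a fork of height $j$ leads to $J$ with probability at most $4^{-\min(j,\rho)}\beta_k$. As in Step~1, the expected number of slots that are not clear is at most $4\beta_kW$. Let $\gamma=2\sqrt{\beta_k}$. By Markov's inequality and Lemma~\ref{lem:rich}, $s(\vec x,T)\ge N_\gamma$ with probability at least $1-\gamma$. It remains to choose $k$ such that $\gamma\le\varepsilon$ and $\lambda_k(1-\gamma)k/(k+10)>\log(2-\varepsilon)$.
\end{proof}

\noindent{\bf Proof of Proposition \ref{prop:contrastive}}
\begin{proof}
Let $T\in\dt_n$. Consider the triples $(\vec x,B,v)$ where $B$ is a contrastive explanation of size $b$ for $\vec x$ and $v\in B$. There are $b\sum_{\vec x}c_b(\vec x,T)$ of them. We encode each one by an instance and a $b$-element subset of $\{1,\dots,d\}$.

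Let $\vec w=\vec x^B$. By the minimality of $B$,
\begin{equation}\label{eq:isolated}
T(\vec w^C)=T(\vec x)\ne T(\vec w)\qquad\text{for every nonempty }C\subseteq B.
\end{equation}
In particular, every variable of $B$ is tested on the path of $\vec w$. Let $P\subseteq\{1,\dots,d\}$ be the set of their positions on this path, and let $j\in P$ be the position of $v$. The code of the triple is $(\vec u,P)$, where $\vec u=\vec w^{\{v\}}$.

We show that the code determines the triple. The paths of $\vec u$ and $\vec w$ test the same variables at positions $1,\dots,j$. If $v'$ is tested at a position of $P$ smaller than $j$, then \eqref{eq:isolated} gives
\[T(\vec u^{\{v'\}})=T(\vec w^{\{v,v'\}})=T(\vec x)=T(\vec u).\]
On the other hand, $T(\vec u^{\{v\}})=T(\vec w)\ne T(\vec u)$. So $j$ is the least position in $P$ such that flipping the variable tested there on the path of $\vec u$ changes $T(\vec u)$. This recovers $v$, and hence $\vec w$. The set $P$ and the path of $\vec w$ then give $B$, and finally $\vec x=\vec w^B$.

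Thus there are at most $2^n\binom db$ triples, which is the first claim. For the second one,
\[\sum_{b=1}^d\frac1b\binom db\le\sum_{b=1}^d\frac2{b+1}\binom db=\frac2{d+1}\sum_{b=1}^d\binom{d+1}{b+1}\le\frac{2^{d+2}}{d+1}.\qedhere\]
\end{proof}

\noindent{\bf Proof of Proposition \ref{prop:depth}}
\begin{proof}
Let $d$ be the depth of $T$. Choose $\delta\in(0,\frac12)$, depending only on $\varepsilon$, whose binary entropy is less than $\log(1+\varepsilon)$. If $c(\vec x,T)\le\delta n$, then every sufficient reason for $\vec x$ has at most $\delta n$ elements, so
\[s(\vec x,T)\le\sum_{i\le\delta n}\binom ni<(1+\varepsilon)^n.\]
Hence $c(\vec x,T)>\delta n$ for at least a fraction $\varepsilon$ of the instances. Proposition~\ref{prop:contrastive} yields $\varepsilon\delta n\le2^{d+2}/(d+1)$, that is,
\[d\ge\log n+\log(d+1)-O_\varepsilon(1).\]
This first gives $d\ge\log n-O_\varepsilon(1)$. Substituting this bound into the right-hand side proves the claim.
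\end{proof}

\noindent{\bf Proof of Proposition \ref{prop:average}}
\begin{proof}
\emph{Upper bound.} Fix $\vec x$ and let $c=c(\vec x,T)$. If $c=0$, then $s(\vec x,T)=1$, so assume $c\ge1$. By \eqref{eq:isolated}, a contrastive explanation $B$ is exactly the set of variables on which the path of $\vec x^B$ disagrees with $\vec x$. Hence $c\le2^d$, and all the variables occurring in contrastive explanations are tested on $c$ paths. Their number is at most
\[\sum_{i<d}\min(2^i,c)\ \le\ V:=c\,\big(2+\log(2^d/c)\big).\]
A sufficient reason is a set of at most $c$ of these variables, so $s(\vec x,T)\le(\mathrm eV/c)^c$. Distinguishing the cases $c\ge2^d/d^2$ and $c<2^d/d^2$, we get
\[\log s(\vec x,T)\ \le\ c\,\log\big(\mathrm e(2+2\log d)\big)+\frac{2^d}{d^2}\log\big(\mathrm e(2+d)\big).\]
The bound follows by taking expectations and applying Proposition~\ref{prop:contrastive}.

\emph{Lower bound.} Let $t=\lceil\log d\rceil+2$ and $h=d-t$. Take the frame of height $h$ without guards, and place at each slot a tree computing the disjunction of $t$ new variables. Let $J$ be the set of slots whose disjunction is false at $\vec x$, and let $t_i$ be the number of true variables at slot $i$. By Lemmas~\ref{lem:minor} and~\ref{lem:clear},
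\[\log s(\vec x,T)\ge\sum_{i\text{ clear}}\log t_i .\]
For a uniform $\vec x$, \eqref{eq:clear} shows that a slot $i$ fails to be clear with probability at most $(h+1)2^{-t}\le\frac14$. Also, $t_i\ge t/2$ with probability at least $\frac12$. Hence
\[\E_{\vec x}\log s(\vec x,T)\ge\tfrac14\,2^h\log(t/2)=\Omega\big(2^d\log\log d\,/\,d\big).\qedhere\]
\end{proof}

\noindent{\bf Proof of Proposition \ref{prop:size}}
\begin{proof}
\emph{Upper bound.} We use induction on $m$, with the usual decomposition of sufficient reasons at the root \cite{ABBKLM21,CM22}. The case $m=0$ is clear. Let $v$ be the variable at the root of $T$, let $T_1$ be the subtree entered by $\vec x$, and let $T_0$ be the other one. Let them have $m_1$ and $m_0$ decision nodes.

If $T_0(\vec x)\ne T(\vec x)$, the sufficient reasons given $T$ are those given $T_1$ with $v$ added. If $T_0$ is a leaf labeled $T(\vec x)$, they are those given $T_1$. In both cases $s(\vec x,T)\le M(m_1)\le M(m)$.

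Otherwise, $m_0\ge1$ and $T_0(\vec x)=T(\vec x)$. A sufficient set given $T$ then contains a set $S_1\cup\{v\}$ or $S_1\cup S_0$, where $S_i$ is a sufficient reason given $T_i$. All such sets are sufficient given $T$, so every sufficient reason is one of them. Increasing one factor of an optimal product shows that $1+M(m_0)\le M(m_0+1)$. Therefore
\[s(\vec x,T)\le M(m_1)\,(1+M(m_0))\le M(m_1)\,M(m_0+1)\le M(m).\]

\emph{Construction.} Take disjoint nonempty sets of variables $B_1,\dots,B_\tau$. The tree has a main path of $\tau$ decision nodes that ends in a $1$-leaf. Its $i$th node tests one variable of $B_i$, and the main path continues if this variable is $1$. If it is $0$, the other variables of $B_i$ are tested in turn. The tree returns $1$ as soon as one of them is $1$, and $0$ if none is.

This tree has $\sum_i|B_i|$ decision nodes and depth $\max_i(i-1+|B_i|)$. It has one $0$-leaf for each $i$, and the path to this leaf disagrees with $\vec x=(1,\dots,1)$ exactly on $B_i$. So a set is sufficient for $\vec x$ if and only if it meets every $B_i$. There are thus $\prod_i|B_i|$ sufficient reasons, all of size $\tau$. Choosing sizes with sum $m$ and product $M(m)$ completes the proof.
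\end{proof}

\noindent{\bf Proof of Proposition \ref{prop:factorial}}
\begin{proof}
We use induction on $\tau$, the case $\tau=0$ being clear. Let $\tau\ge1$, so that some leaf has a label different from $T(\vec x)$. Let $j$ be the last position on the path of $\vec x$ at which the subtree not entered by $\vec x$ contains such a leaf. The first $j$ variables of the path form a sufficient set, so $j\ge\tau$. The path to that leaf agrees with $\vec x$ on its first $j-1$ tests. It therefore disagrees with $\vec x$ on a set $D$ of at most $d-j+1\le d-\tau+1$ variables, and every sufficient set meets $D$.

Let $v\in D$ belong to some minimal sufficient reason, and let $T'$ be $T$ with $v$ frozen. The tree $T'$ has depth at most $d$. A set $S$ not containing $v$ is sufficient given $T'$ if and only if $S\cup\{v\}$ is sufficient given $T$. Hence the minimal sufficient reasons given $T'$ have size $\tau-1$, and they correspond to the minimal sufficient reasons given $T$ that contain $v$. By induction, there are at most $d!/(d-\tau+1)!$ of them. Summing over $v\in D$ gives the bound $d!/(d-\tau)!$.

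The bound is attained by the tree in the proof of Proposition~\ref{prop:size} with $|B_i|=d-i+1$ for $1\le i\le\tau$.
\end{proof}

\end{document}
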